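\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\tikzset{
  tx/.style={circle, draw, minimum size=8.5mm, inner sep=1pt, font=\small},
  arc/.style={-{Stealth[length=2.6mm]}, semithick},
  tag/.style={font=\scriptsize, fill=white, inner sep=1.5pt}
}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{exmpl}{Example}

\title{From Disagreements to Triangles: A Short Proof of the Guarantees of Unanimity Override}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Applications that share a blockchain may want its transactions executed in different orders. \emph{Unanimity override}, a rule due to \citet{canidio2026}, follows the applications where they agree and breaks the cycles that result. Canidio proves that it protects three classes of transactions: single-opinion, gated, and bottom-gated. The attacker in that model can inject transactions, extend its own, split them into fresh single-opinion parts, deploy applications, and set the default order, but it cannot censor. For each of the two gated classes, the original proof rules out two attacks in turn: creating a cycle, and creating a disagreement between applications. I give a shorter, self-contained proof of all three guarantees in the same model. It rests on the observation that an attacker who can create a disagreement over a transaction can also put that transaction on a cycle of length three. It is therefore enough to rule out cycles, and one sentence does so for both gated classes. The argument also covers every other transaction that stays in the block and that no attack can put on a cycle.
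\end{abstract}

\section{Introduction}

A market maker wants its price update to run before any swap, and an exchange wants cancellations to run before trades. When both live on one chain and a single transaction can call both, the protocol has to reconcile their wishes. Under the \emph{unanimity override} rule of \citet{canidio2026}, one transaction goes before another if some application asks for this and none asks for the opposite. These comparisons can form cycles. The rule breaks them by demoting transactions that touch several \emph{opinionated} applications, that is, applications with ordering preferences.

The main result of that paper is a set of three guarantees (its Propositions~2--4). They hold against an attacker who may add transactions and applications, extend or split its own transactions, and choose the default order, but may not alter or drop the transactions of others. A \emph{single-opinion} transaction, which touches just one opinionated application, runs before everything that this application ranks lower. A \emph{gated} transaction, which belongs to an acyclic set that nothing outside can unanimously outrank under any attack, stays ahead of everything that it unanimously outranked before the attack. A \emph{bottom-gated} transaction has the mirror-image protection.

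The gated guarantees take most of the work, because a unanimous comparison can be lost in two ways. The attacker can build a cycle through it, so that the rule discards it. Or the attacker can add a call to one of its own transactions, so that two applications disagree on the pair and the comparison disappears. The original proof invokes gating once against cycles and again against disagreements. It does so in a four-step argument for the top of the order, and in a second four-step argument for the bottom.

In this paper, I reduce the second attack to the first. Suppose one application puts the attacker's transaction above $x$ and another puts it below $x$. The attacker can submit these two calls separately, one above $x$ and one below, and deploy an application that ranks the lower call above the upper one. Now $x$ lies on a triangle. Hence a transaction that cannot be put on a cycle is safe from both attacks (Proposition~\ref{prop:free}).

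This statement mentions neither gating nor a direction, so it is proved only once. Gating then enters through a single remark: a cycle that meets a set either stays inside it, or both enters and leaves it. The three guarantees follow at full strength (Proposition~\ref{prop:main}). Besides the triangle, the proof uses one lemma about the rule. I prove that lemma too, including the fact that the rule is well defined, and rely on no result of the original paper.

After a discussion of earlier work, Sections~\ref{sec:model} and~\ref{sec:rule} recall the model and the rule. Section~\ref{sec:threat} describes the attacker and derives the guarantees. Sections~\ref{sec:limits} and~\ref{sec:robust} record by-products that the main proof does not need. Appendix~\ref{app} contains the main proof in full.

\paragraph{Literature.} The model, the rule, and the three guarantees are due to \citet{canidio2026}, whose proof is the only earlier one I know. Several of my ingredients come from there as well. Lemma~\ref{lem:reversal} condenses the parts of Canidio's Lemmas~1--3 that I need, and its proof uses the same ideas. That gated transactions lie on no cycle is the first step of the original argument. The triangle joins two devices that appear there separately: injecting a single-opinion part of a transaction (Appendix~A.4), and deploying an application to close a cycle (an example in Section~4.1). My contribution is to combine them into a reduction, which shows that the absence of cycles is the only consequence of gating that the guarantees need.

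Cycles are also a familiar obstacle in fair ordering, where the rankings being aggregated are the orders in which validators receive transactions. \citet{kelkar2020} confine the problem to strongly connected components, and \citet{vafadar2023} show how injected transactions can trap honest ones in a cycle. The triangle is an attack of this kind, used here as a step in a proof. \citet{durvasula2026} takes another route to application-level sequencing, restricting the priorities that contracts may declare so that they can always be met together.

\section{The model}\label{sec:model}

I keep the notation of \citet{canidio2026}. A block is a finite subset $X$ of a universe $\mathbb X$ of transactions. It comes with a default order, given by an injective function $U_d:X\to\mathbb R$. Each application $a_t$ has a domain $\mathbb X_t\subseteq\mathbb X$, consisting of the transactions that interact with it, and a ranking $U_t:\mathbb X_t\to\mathbb R$. I say that $a_t$ \emph{prefers} $x$ to $y$ if $x,y\in\mathbb X_t$ and $U_t(x)>U_t(y)$. The applications \emph{disagree} on $x$ and $y$ if one of them prefers $x$ to $y$ and another prefers $y$ to $x$.

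An application is \emph{opinionated} if its ranking is not constant. Write $T^{\mathrm o}(x)$ for the set of indices of the opinionated applications whose domains contain $x$. The transaction $x$ is \emph{single-opinion} if this set has one element, and \emph{multi-opinion} if it has more.

\section{Unanimity override}\label{sec:rule}

\begin{defn}[unanimity]
For $x,y\in X$, write $x\succ_u y$ if some application prefers $x$ to $y$ and none prefers $y$ to $x$.
\end{defn}

I view a comparison $x\succ_u y$ as an arrow from $x$ to $y$. All cycles are directed, and a \emph{cyclic component} is a strongly connected component that contains a cycle. The rule turns $\succ_u$ into an execution order $\succ_e$ in two stages.
\begin{enumerate}
\item \emph{Fallback.} In each cyclic component $Y$, start with $D=\varnothing$. As long as $Y\setminus D$ contains a cycle, \emph{demote} (add to $D$) the multi-opinion transaction of least $U_d$ among those on a cycle in $Y\setminus D$. At the end, put $K=Y\setminus D$ and replace the comparisons inside $Y$ by the following: the comparisons of $\succ_u$ within $K$, a comparison from each member of $K$ to each member of $D$, and the order of decreasing $U_d$ on $D$. All other comparisons are kept. The result is the \emph{repaired relation}.
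\item \emph{Completion.} Repeatedly schedule the transaction of greatest $U_d$ among the unscheduled ones that have no unscheduled predecessor in the repaired relation. Write $x\succ_e y$ if $x$ is scheduled before $y$.
\end{enumerate}
The second stage is topological sorting: on a finite acyclic relation, it returns a total order containing that relation \citep{kahn1962}. The guarantees depend on the rule only through the next lemma.

\begin{lemma}[reversals]\label{lem:reversal}
The rule returns a total order on every block. If $x\succ_u y$ but $y\succ_e x$, then $x$ is multi-opinion, and $x$ and $y$ lie on a cycle of $\succ_u$.
\end{lemma}

Appendix~\ref{app:reversal} gives the proof. Informally, a comparison is overturned only when its upper end is demoted within a component that contains both ends.

\section{Threat model and guarantees}\label{sec:threat}

Fix a \emph{baseline}: a block $X$, a default order, and a set of applications. The attacker can craft the transactions in a set $R\subseteq\mathbb X$, and controls a set $C\subseteq X\cap R$ of baseline transactions. A transaction $z'$ \emph{extends} $z$ if $z'\in\mathbb X_t$ and $U_t(z')=U_t(z)$ whenever $z\in\mathbb X_t$. A \emph{strategy} $\sigma$ may do any of the following:
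\begin{itemize}
\item replace transactions in $C$ by extensions in $R$, and inject finitely many further transactions from $R$, keeping all transactions in the block distinct;
\item deploy new applications, choosing their rankings and which of its new transactions interact with them;
\item choose the default order.
\end{itemize}
Nothing else changes. In particular, baseline applications keep their domains and rankings, and no transaction of $X$ interacts with a newly deployed application. Write $X^\sigma$ for the attacked block, and $\succ_u^\sigma$ and $\succ_e^\sigma$ for its unanimity relation and execution order. For $z\in X$, let $\bar z$ be the replacement of $z$ if there is one, and $z$ otherwise. In both cases $\bar z$ extends $z$.

Throughout, I make Canidio's decomposition assumption:
\begin{enumerate}[label=(R\arabic*)]
\item for each $w\in R$ and $t\in T^{\mathrm o}(w)$, there is a fresh transaction $w_t\in R\setminus X$ with $T^{\mathrm o}(w_t)=\{t\}$ and $U_t(w_t)=U_t(w)$.
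\end{enumerate}
Here $T^{\mathrm o}$ refers to the baseline applications.\footnote{The original statement of (R1) does not mention that $w_t\notin X$, but the original proof uses it \citep[Appendix~A.4, Step~3]{canidio2026}, and the gated guarantee is false without it. Take $X=\{w,x,y\}$, $C=\{y\}$, $R=\{w,y,y'\}$, and two applications with three-element domains: $U_1(x)>U_1(y)=U_1(y')$ and $U_2(w)=U_2(y')>U_2(x)$. The parts of $y'$ are $y$ and $w$, both already in $X$. The set $\{w,x\}$ is gated in the sense of Section~\ref{sub:guarantees}, and $x\succ_u y$. Yet if $y'$ replaces $y$ and heads the default order, it executes first.} The original paper also has a bundling assumption, (R2), on which the guarantees do not depend.

\subsection{How a disagreement becomes a cycle}

By Lemma~\ref{lem:reversal}, a transaction on no cycle keeps every comparison that is still unanimous after the attack. The remaining danger is that a replacement makes the applications disagree. The next lemma shows that this danger, too, comes with a cycle.

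\begin{lemma}[triangle]\label{lem:triangle}
Assume \textup{(R1)}. If the baseline applications disagree on $x\in X$ and $w\in R$, then $x$ lies on a cycle of $\succ_u^\tau$ for some strategy $\tau$.
\end{lemma}

Figure~\ref{fig:triangle} shows the strategy, and Appendix~\ref{app:triangle} checks it. The attacker does not have to play $\tau$, or to gain from it. What matters is that $\tau$ is available.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
  \node[tx] (x) at (0,2) {$x$};
  \node[tx] (w) at (0,0) {$w$};
  \draw[arc,dashed] (w) to[bend left=40] node[tag] {$a_s$} (x);
  \draw[arc,dashed] (x) to[bend left=40] node[tag] {$a_t$} (w);
  \node[font=\scriptsize] at (0,-0.95) {(a) a disagreement};
  \node[tx] (xx) at (6,2) {$x$};
  \node[tx] (ws) at (4.6,0) {$w_s$};
  \node[tx] (wt) at (7.4,0) {$w_t$};
  \draw[arc] (ws) -- node[tag] {$a_s$} (xx);
  \draw[arc] (xx) -- node[tag] {$a_t$} (wt);
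  \draw[arc] (wt) -- node[tag] {$M$} (ws);
  \node[font=\scriptsize] at (6,-0.95) {(b) a unanimity cycle};
\end{tikzpicture}
\caption{The attacker splits $w$ in two and links the parts through a new application $M$. Dashed arrows are preferences of single applications; solid arrows are unanimous comparisons.}
\label{fig:triangle}
\end{figure}

\subsection{The guarantees}\label{sub:guarantees}

Call $x\in X$ \emph{cycle-free} if there is no strategy $\sigma$ under which $x$ lies on a cycle of $\succ_u^\sigma$. Such a transaction is protected on both sides.

\begin{proposition}[cycle-free transactions]\label{prop:free}
Assume \textup{(R1)}, and let $x\in X$ be cycle-free. For every strategy $\sigma$ with $x\in X^\sigma$ and every $z\in X$,
\[
x\succ_u z\ \Longrightarrow\ x\succ_e^\sigma\bar z
\qquad\text{and}\qquad
z\succ_u x\ \Longrightarrow\ \bar z\succ_e^\sigma x.
\]
\end{proposition}

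The comparison stays unanimous by Lemma~\ref{lem:triangle} and is enforced by Lemma~\ref{lem:reversal}; see Appendix~\ref{app:free}. The condition $x\in X^\sigma$ is needed for the conclusion to make sense. It can fail only if the attacker controls $x$ and chooses to replace it.

To state the main result, say that a comparison from $x$ to $y$ \emph{enters} a set $S$ if $x\notin S$ and $y\in S$, and \emph{leaves} $S$ if $x\in S$ and $y\notin S$.

\begin{defn}[gating]
A set $S\subseteq X$ is \emph{gated} if, under every strategy $\sigma$, no cycle of $\succ_u^\sigma$ is contained in $S$ and no comparison of $\succ_u^\sigma$ enters $S$. It is \emph{bottom-gated} if the same holds with ``leaves'' in place of ``enters.''
\end{defn}

\begin{proposition}[the three guarantees; \citealp{canidio2026}]\label{prop:main}
Assume \textup{(R1)}. There is a largest gated set $X^*$ and a largest bottom-gated set $X_*$. For every strategy $\sigma$ and every $x\in X\cap X^\sigma$:
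\begin{enumerate}[label=(\roman*)]
\item if $T^{\mathrm o}(x)=\{t\}$, then $x\succ_e^\sigma y$ for every $y\in X^\sigma\cap\mathbb X_t$ with $U_t(x)>U_t(y)$;
\item if $x\in X^*$, then $x\succ_e^\sigma\bar z$ for every $z\in X$ with $x\succ_u z$;
\item if $x\in X_*$, then $\bar z\succ_e^\sigma x$ for every $z\in X$ with $z\succ_u x$.
\end{enumerate}
\end{proposition}

Parts (i), (ii), and (iii) are Propositions~4, 2, and~3 of the original paper. Appendix~\ref{app:main} reads the first off Lemma~\ref{lem:reversal}, and the other two off Proposition~\ref{prop:free}.

In Canidio's terminology, a successful attack on a pair $x\succ_u z$ achieves $\bar z\succ_e^\sigma x$. Part~(ii) excludes this when $x\in X^*$. Part~(i), with $y=\bar z$, excludes it when $T^{\mathrm o}(x)=\{t\}$, because then $U_t(x)>U_t(z)=U_t(\bar z)$.

\section{The reach and limits of the argument}\label{sec:limits}

Proposition~\ref{prop:free} covers some transactions that belong to none of the three classes.

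\begin{exmpl}[Between two cycles]
Let $C=\varnothing$, and take seven transactions with the comparisons
\[
p_1\succ_u p_2\succ_u p_3\succ_u p_1,\qquad
p_1\succ_u x\succ_u q_1,\qquad
q_1\succ_u q_2\succ_u q_3\succ_u q_1.
\]
Each comparison comes from a separate application whose domain is that pair alone. No strategy adds a comparison involving these transactions, so the multi-opinion transaction $x$ is cycle-free. But a gated set containing $x$ would contain the first cycle, and a bottom-gated set containing $x$ would contain the second. Hence $x\notin X^*\cup X_*$.
\end{exmpl}

Conversely, suppose that a multi-opinion transaction $x$ is not cycle-free. The attacker can put it on a cycle and give it the least default value. The fallback then demotes $x$ and places it last in its component, behind its successor on the cycle. So $x$ loses a unanimous comparison of the attacked block, though not necessarily one present in the baseline. This remark concerns unanimity override only. The impossibility result for arbitrary rules in \citet[Proposition~5]{canidio2026} is a separate statement, which I neither use nor reprove.

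\section{Robustness to other aggregation rules}\label{sec:robust}

Propositions~\ref{prop:free} and~\ref{prop:main} hold for every ordering rule that satisfies Lemma~\ref{lem:reversal}, since their proofs use nothing else about the rule. This includes the Paretian rules of \citet[Section~7]{canidio2026}. Such a rule starts from a relation containing $\succ_u$, deletes non-unanimous comparisons that lie on cycles until none does, and then runs the fallback and the completion. The relation handed to the fallback contains $\succ_u$, and each of its cycles is a cycle of $\succ_u$. The proof of Lemma~\ref{lem:reversal} applies unchanged to any relation with these two properties.

\section{Conclusion}

Unanimity override can be attacked through cycles or through disagreements, but an attacker who can split its transactions and deploy applications can turn any disagreement it creates into a cycle. The guarantees then have two sources. A single-opinion transaction is never demoted, and a gated or bottom-gated transaction is never on a cycle. To carry the guarantees over to a new way of breaking cycles, a designer only has to check Lemma~\ref{lem:reversal}, a statement about one block in which no attacker appears.

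\appendix

\section{Mathematical appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:reversal}}\label{app:reversal}

\begin{proof}
Given a cycle, label each of its comparisons with an application that prefers the upper end to the lower. No $U_t$ can decrease all the way around, so two consecutive labels differ, and the transaction between them is multi-opinion. The fallback thus has a candidate whenever a cycle remains, and it stops because the block is finite.

The repair changes comparisons only inside strongly connected components, so a cycle of the repaired relation would lie in one of them. There, each comparison starting in $D$ ends in $D$ at a lower default value, so the cycle would lie in $K$. But $K$ has no cycle. Hence the repaired relation is acyclic, and $\succ_e$ is a total order containing it.

If $x\succ_u y$ but $y\succ_e x$, the comparison from $x$ to $y$ is therefore missing from the repaired relation. So $x$ and $y$ are in the same cyclic component, and a path from $y$ back to $x$ closes a cycle. Also $x\notin K$, since comparisons within $K$ are kept and all those from $K$ to $D$ are present. Thus $x$ was demoted, and it is multi-opinion.
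\end{proof}

\subsection{Proof of Lemma~\ref{lem:triangle}}\label{app:triangle}

\begin{proof}
Say that $a_s$ prefers $w$ to $x$ and $a_t$ prefers $x$ to $w$, so that $s\neq t$. Let $\tau$ inject the transactions $w_s$ and $w_t$ given by (R1), and deploy an application $M$ with domain $\{w_s,w_t\}$ that prefers $w_t$ to $w_s$. The only opinionated application shared by $w_s$ and $x$ is $a_s$; by $x$ and $w_t$, it is $a_t$; and by $w_t$ and $w_s$, it is $M$. Hence $w_s\succ_u^\tau x\succ_u^\tau w_t\succ_u^\tau w_s$.\footnote{Proposition~\ref{prop:main} also holds, by the same proof, for an attacker who cannot deploy applications. Without $M$, the path $w_s\succ_u^\tau x\succ_u^\tau w_t$ still enters and leaves every $S\subseteq X$ that contains $x$, which is impossible if $S$ is gated or bottom-gated.}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

\begin{proof}
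Suppose $\succ_u$ compares $x$ and $z$, in either direction. Some application strictly ranks them in that direction, and it ranks $x$ and $\bar z$ in the same way. No application ranks $x$ and $\bar z$ in the opposite way: new applications do not rank $x$, and a disagreement among baseline applications is excluded by unanimity if $\bar z=z$, and by Lemma~\ref{lem:triangle} otherwise. So $\succ_u^\sigma$ compares $x$ and $\bar z$ in the original direction. Since $x$ lies on no cycle of $\succ_u^\sigma$, Lemma~\ref{lem:reversal} shows that $\succ_e^\sigma$ does too.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
In (i), $a_t$ is still the only opinionated application of $x$ after the attack. So $x\succ_u^\sigma y$, and Lemma~\ref{lem:reversal} gives $x\succ_e^\sigma y$.

A cycle that meets a set is either contained in it, or both enters and leaves it. Every member of a gated or bottom-gated set is therefore cycle-free. In particular, the union $X^*$ of all gated sets contains no cycle under any strategy, and no comparison enters it, so it is the largest gated set; the same goes for $X_*$, with ``leaves'' for ``enters.'' Proposition~\ref{prop:free} now gives (ii) and~(iii).
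\end{proof}

\end{document}
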